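# The invisible hand and the price of myopia

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the competitive economy of Fabbri, Fiaschi and Ricci, firms on a circle of sectors follow current profits at a quadratic reallocation cost and converge to the efficient allocation. We ask what share of the net gains from reallocation they realize on the way. For smooth data and logarithmic utility, scaled to the units of profits, we study the worst ratio of the planner's gain to the market's gain over all initial distributions, discount rates and cost coefficients. When goods are complements, this ratio is comparable to the Muckenhoupt $A_2$ constant of the long-run distribution of firms. When goods are substitutes, it lies, up to constants, between an explicit weaker index and a power of that index, and it equals two if productivity is constant. It can be arbitrarily large while the local speeds of convergence stay bounded away from zero.

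## 1. Introduction

The claim that profit-seeking sends capital to its best use is a claim about a process. Sonnenschein (1982) and Artzner, Simon and Sonnenschein (1986) modelled that process as a sequence of short-run equilibria in which firms drift towards more profitable goods. Fabbri, Fiaschi and Ricci (2025), henceforth FFR, show that in a CES economy the drift is the Wasserstein gradient flow of log consumption, and that it converges to the efficient allocation.

An efficient destination is worth little if it is reached late or at great expense. FFR therefore introduce a planner who discounts the future and bears the reallocation costs. They linearize both paths at the long-run equilibrium and find that one eigenvalue governs both speeds of convergence. This leaves the welfare question open. *Of the net gain that the planner can obtain from a given initial allocation, what share does the market obtain?*

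We call the reciprocal of the worst-case share the *price of myopia*. For logarithmic utility we characterize the families of productivity profiles on which it is bounded (Theorem 3.1). The criterion is the absence of bottlenecks. Few myopic firms occupy a group of sectors that supports few firms in the long run, so few can pass through it, whatever the profits on the other side. The planner can send firms across at a cost that is controlled by the width of the group, however unprofitable it is.

With complementary goods, the resulting loss is measured up to constants by the $A_2$ constant of Muckenhoupt (1972). With substitutes the $A_2$ constant remains an upper bound, but the exact criterion is weaker and depends on the elasticity of substitution. With substitutes and constant productivity, the market always obtains at least half of the planner's gain, and one half is sharp (Theorem 3.2). None of these results requires the economy to start near equilibrium. Earlier work is discussed where it is used: myopic and optimal dynamics in Section 2.2, and functional inequalities in Section 3.3.

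Section 2 sets out the economy and the welfare criterion. Section 3 states the main results. Section 4 applies them to specific profiles and compares them with the local analysis, and Section 5 concludes. All proofs are in Appendix A.

## 2. The model

### 2.1 Short-run equilibrium and the dynamics of firms

Sectors form a circle $S$ of length $n$, with distance $d$ and open balls $B(y,L)$. An arc $I$, possibly the whole circle cut at a point, has length $|I|$. Primes denote derivatives in the sector variable. We identify densities with measures.

Goods have elasticity of substitution $\sigma>0$, $\sigma\ne1$. A firm in sector $x$ that hires $l$ units of mobile labour produces $A(x)l^\beta$, with $0<\beta<1$. Throughout, $A$ and the initial probability density of firms $\mu_0$ are smooth and strictly positive. Set
$$\rho=\sigma(1-\beta)+\beta,\qquad m=1-\frac1\rho,\qquad \omega=\frac{A^{\sigma-1}}{\int_S A^{\sigma-1}}.$$
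The density $\omega$ is the long-run distribution $\mu^{EQ}$ of FFR. Goods are substitutes if $\sigma>1$, in which case $\rho>1$ and $0<m<1$. They are complements if $\sigma<1$, in which case $\rho<1$ and $m<0$.

For a positive density $\mu$ write
$$h=\frac\mu\omega,\qquad p=h^{-1/\rho},\qquad H(\mu)=\int_S\omega h^m,\qquad \theta(\mu)=\frac{1-\beta}{H(\mu)}.$$
By Proposition 2.1 of FFR, profits per firm $\pi$ and aggregate consumption $X$ satisfy
$$\pi=\theta p,\qquad F(\mu):=\log\frac{X(\mu)}{X(\omega)}=\frac{1-\beta}{m}\log H(\mu).$$
Jensen's inequality gives $F\le0$ on probability densities.

Moving at velocity $v$ costs $\chi v^2/2$. Myopic firms choose $v=\pi'/\chi$, so that
$$\partial_t\mu=-\frac1\chi(\mu\pi')'. \tag{1}$$
This is a time change of a weighted fast or ultrafast diffusion (Iacobelli, Patacchini and Santambrogio, 2019). It has a unique global solution $\mu_t$, bounded above and away from zero (FFR, Theorem 2.2). With our data the solution is smooth, by parabolic regularity.

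### 2.2 The gains from reallocation

We use the planner's problem of FFR, Section 4, with discount rate $r>0$ and utility $u(X)=r\log X$. The factor $r$ puts the firms and the planner in the same units. The social value of a firm's current profit, capitalized at rate $r$, is $Xu'(X)\pi/r$. This equals the payoff $\pi$ in the firm's problem exactly when $u=r\log X$, up to a constant. The remaining difference between the two problems is that firms have static expectations.

An admissible plan $(\nu,w)$ consists of strictly positive densities $\nu\in C([0,\infty);C^2(S))\cap C^1([0,\infty);C(S))$ and velocities $w\in C([0,\infty);C^1(S))$, with $\partial_t\nu+(\nu w)'=0$ and $\nu_0=\mu_0$. Its gain over leaving every firm in place is
$$G(\nu,w)=\int_0^\infty e^{-rt}\Big[r\big(F(\nu_t)-F(\mu_0)\big)-\frac\chi2\int_S w_t^2\,\nu_t\Big]dt. \tag{2}$$
Let $G_P$ be the supremum of (2), and let $G_D$ be its value on the decentralized path. Formula (5) below shows that $G_D>0$ if $\mu_0\neq\omega$. The *price of myopia* is
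$$\mathcal M=\sup\Big\{\frac{G_P}{G_D}:\ r>0,\ \chi>0,\ \mu_0\ne\omega\Big\}.$$
Thus $1/\mathcal M$ is the share of the attainable gain that the market guarantees.

Up to sign and normalization, (2) is the weighted energy-dissipation functional. Rossi, Savaré, Segatti and Stefanelli (2019) prove that its optimizers converge, along subsequences, to the gradient flow as the horizon shrinks. Degond, Herty and Liu (2017) and Bardi and Cardaliaguet (2021) study related limits for mean field games. These results concern short horizons, whereas $\mathcal M$ compares welfare at every horizon. The inefficiency studied by Cardaliaguet and Rainer (2019) and by Carmona, Graves and Tan (2019) is of another kind, since their agents have full foresight and the loss comes from externalities.

## 3. The efficiency of the transition

### 3.1 Bottlenecks in the space of goods

The flow of firms in (1) is proportional to $\omega p^{-\rho}p'$, so $\omega$ acts as a conductivity. Define the *resistance* of a set $J\subset S$ by
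$$R(J)=\int_J\frac{dx}{\omega(x)}.$$
Let $R(x,y)$ be the smaller of the resistances of the two arcs joining $x$ and $y$. This is a distance on $S$. The $A_2$ constant of $\omega$ is
$$K_\infty=\sup_I\frac{\omega(I)R(I)}{|I|^2}\ \ge1,$$
where the supremum is over arcs. It is large when a short arc contains both many firms and a large resistance.

For $1<q<\infty$ we replace the resistance of the arc by a moment of the resistance distance between its firms and their centre:
$$N_q(I)=\min_{z\in S}\Big(\frac1{\omega(I)}\int_I R(x,z)^q\,\omega(x)\,dx\Big)^{1/q},\qquad K_q=\sup_I\frac{\omega(I)N_q(I)}{|I|^2}.$$
Clearly $K_q\le K_\infty$. Both indices are computed from $\omega$, without solving any dynamic problem.

### 3.2 The price of myopia

**Theorem 3.1 (Characterization of the price of myopia).** *There are constants $c,C,\gamma>0$, depending only on $\rho$, such that the following hold.*

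1. *For every $\sigma\neq 1$, $\ 2\le\mathcal M\le CK_\infty$.*
2. *If $\sigma<1$, then $\ cK_\infty\le\mathcal M\le CK_\infty$.*
3. *If $\sigma>1$ and $q=\rho/(\rho-1)$, then $\ cK_q\le\mathcal M\le CK_q^{\gamma}$.*

*Proof.* See Appendices A.1–A.3. ∎

For fixed $\sigma$ and $\beta$, the market therefore guarantees a uniform share on a family of productivity profiles if and only if the relevant index is bounded on that family. Since $K_\infty\le\max\omega/\min\omega$, part 1 also gives
$$\mathcal M\le C\Big(\frac{\max A}{\min A}\Big)^{|\sigma-1|}.$$
This bound involves neither the derivatives of $A$ nor the size of the space of goods.

The lower bound 2 has a simple source. At each instant, myopic firms spend on moving exactly half of the increase in $F$ that they produce. A very patient planner moves slowly and spends almost nothing. In the next case nothing worse can happen.

**Theorem 3.2 (Constant productivity).** *If $\sigma>1$ and $A$ is constant, then $\mathcal M=2$.*

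*Proof.* See Appendix A.4. ∎

### 3.3 From profit gradients to attainable gains

Firms see only the local slope of profits. An upper bound on $\mathcal M$ must show that this slope is large whenever a cheap reallocation would bring a large gain. Let $W$ denote the quadratic Wasserstein distance on $S$.

**Proposition 3.3 (Profit gradients control attainable gains).** *For all strictly positive probability densities $\mu$ and $\nu$, with $\mu$ smooth and $\nu$ continuous,*
$$F(\nu)-F(\mu)\le\Big(\Lambda\int_S\mu\,\pi'^2\Big)^{1/2}W(\mu,\nu) \tag{3}$$
*holds with $\Lambda=CK_\infty$, where $\pi$ denotes profits at $\mu$. Conversely, if $\sigma<1$ and (3) holds for all such pairs with some $\Lambda$, then $K_\infty\le C(1+\Lambda)$. Here $C$ depends only on $\rho$.*

*Proof.* See Appendix A.1. ∎

With $\Lambda=1$, (3) has the form of the zero-curvature HWI inequality of Otto and Villani (2000). For power entropies see Lott and Villani (2009) and Ohta and Takatsu (2011). Those results rest on displacement convexity (McCann, 1997), which restricts the second derivatives of the weight. Proposition 3.3 needs no curvature condition, and for complements it identifies the best constant up to a factor. The appearance of $A_2$ has a precedent in Björn, Buckley and Keith (2006), who show that on the line it characterizes the doubling measures that support a quadratic Poincaré inequality.

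Part 3 of Theorem 3.1 needs a further argument, because $K_q$ can be bounded while $K_\infty$ is not. There we prove a substitute for (3) on the distributions that the market reaches after a positive time.

## 4. Valleys and local dynamics

A valley of $\omega$ is a region of low productivity when goods are substitutes, and of high productivity when they are complements. The local speeds of convergence in FFR depend on the shape of $\omega$ through the eigenvalue
$$\kappa_2=\inf_f\frac{\int_S\omega f'^2}{\operatorname{Var}_\omega f}.$$
A narrow valley can escape this statistic.

**Corollary 4.1 (Local speeds do not control welfare).** *Fix $\sigma$, $\beta$ and $n=1$. There are productivity profiles, indexed by small $\varepsilon>0$, along which both $\kappa_2$ and $\varepsilon\mathcal M$ stay between two positive constants. Along these profiles $K_\infty\le1/\varepsilon$.*

*Proof.* See Appendix A.5. ∎

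In particular, the linear upper bound in part 1 of Theorem 3.1 has the right order for substitutes as well.

**Corollary 4.2 (Power-law valleys).** *Fix $\sigma,\beta,n$, a finite non-empty set $Z\subset S$ and $\alpha>0$. Let $\omega_\varepsilon$ be smooth and within a fixed factor of $(d(\cdot,Z)+\varepsilon)^\alpha$. Then $\mathcal M$ stays bounded as $\varepsilon\to0$ if and only if one of the following holds:*

- *$\alpha<1$;*
- *$\sigma>1$, $Z$ is a single point, and $1<\alpha<2\rho-1$.*

*Proof.* See Appendix A.5. ∎

With substitutes, the market can thus cope with one steep valley, which firms bypass by going round the circle, but not with two. The second case also shows that $K_\infty$ cannot replace $K_q$ in part 3 of Theorem 3.1. If $\alpha+1$ is read as a dimension, the condition $\alpha<2\rho-1$ becomes $m>1-2/(\alpha+1)$. This is the range in which fast diffusion spreads a point mass (Brezis and Friedman, 1983).

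## 5. Conclusions

In this economy, long-run efficiency holds for every productivity profile. A uniform guarantee on the transition holds exactly when bottlenecks are controlled at every scale. Without that control the market's share of the attainable gain can be arbitrarily small, even when local convergence is fast.

Several questions remain. We have not found the best exponent $\gamma$, nor the exact value of $\mathcal M$ for complements with constant productivity. We have treated only logarithmic utility. Finally, our bounds use the one-dimensional space of goods, and Corollary 4.2 suggests that dimension $2\rho$ may be critical when goods have several characteristics.

## Appendix A. Proofs

We write $a\lesssim b$ if $a\le Cb$ with $C$ depending only on $\rho$. Measuring time in units of $\chi$, we may take $\chi=1$ in (1) and (2), with discount rate $1/\tau$, where $\tau=1/(r\chi)$. Put
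$$E=\frac Hm,\qquad D(\mu)=\int_S\mu\,p'^2,\qquad \Psi(s)=\frac{s^{1-\rho}}{\rho-1},\qquad \psi=\Psi(p)=\frac{h^m}{\rho-1}.$$
The functional $E$ is concave and increasing, with first variation $p$. Moreover,
$$\omega\psi'=-\mu p',\qquad \partial_t\mu=\theta\,(\omega\psi')'. \tag{4}$$

Let $g(t)=F(\mu_t)-F(\mu_0)$. The first variation of $F$ is $\pi$, so $\dot g=\int\mu\pi'^2=\theta^2D(\mu_t)$. This is twice the instantaneous reallocation cost. Since $g$ is bounded, integration by parts gives
$$G_D=\frac12\int_0^\infty e^{-t/\tau}\dot g\,dt=\frac1{2\tau}\int_0^\infty e^{-t/\tau}g\,dt. \tag{5}$$

### A.1 The upper bound in terms of $K_\infty$

The first lemma compares the planner with a single proximal step. Comparisons of this type are used by Rossi et al. (2019).

**Lemma A.1 (Reduction to one step).** *Suppose that for all $0<\lambda\le t$ and all continuous positive probability densities $\nu$,*
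$$F(\nu)-F(\mu_t)-\frac{W^2(\mu_t,\nu)}{2\lambda}\le\Lambda\lambda\,\dot g(t). \tag{6}$$
*Then $G_P\le 2e^9(3+8\Lambda)G_D$.*

*Proof.* For an admissible plan set $\ell(t)=\int_0^t\|w_s\|_{L^2(\nu_s)}ds$, so that $W(\mu_0,\nu_t)\le\ell(t)$. Integration by parts gives $\int_0^Te^{-t/\tau}\ell^2\le2\tau\int_0^Te^{-t/\tau}\ell\dot\ell$. By Cauchy–Schwarz, $\int_0^\infty e^{-t/\tau}\ell^2\le4\tau^2\int_0^\infty e^{-t/\tau}\dot\ell^2$. Hence
$$G_P\le\sup_\nu\Big\{F(\nu)-F(\mu_0)-\frac{W^2(\mu_0,\nu)}{8\tau}\Big\}.$$

Choose $t\in[8\tau,9\tau]$ with $\tau\dot g(t)\le g(9\tau)$. We have
$$W^2(\mu_0,\mu_t)\le tg(t),\qquad W^2(\mu_0,\nu)\ge\tfrac12W^2(\mu_t,\nu)-W^2(\mu_0,\mu_t).$$
Applying (6) with $\lambda=8\tau$ gives $G_P\le(1+\frac98+8\Lambda)g(9\tau)$. Since $g$ is non-decreasing, (5) gives $G_D\ge\frac12e^{-9}g(9\tau)$. ∎

To prove (6) we combine three standard devices: duality through infimal convolution, as in Bobkov, Gentil and Ledoux (2001), dyadic truncation (Maz'ya, 2011), and a Besicovitch covering. Write
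$$Q_\lambda f(y)=\inf_x\Big\{f(x)+\frac{d(x,y)^2}{2\lambda}\Big\}.$$

**Lemma A.2 (Covering).** *Let $f$ be Lipschitz with $\max f-\min f\le a$, and let $Y\subset S$ be closed. Suppose that every ball $J$ with centre in $Y$ and radius at most $\sqrt{2\lambda a}$ satisfies*
$$\omega(J)\,R(J\cap\{f'\ne0\})\le K|J|^2.$$
*Then $\int_Y\omega\,(f-Q_\lambda f)\le16K\lambda\int_S\omega f'^2$.*

*Proof.* Let $L(y)$ be the largest $L\ge0$ such that $f(y)-f(x)\ge L^2/(2\lambda)$ for some $x$ with $d(x,y)\le L$. By compactness, $L(\cdot)$ is well defined and upper semicontinuous. It is at most $\sqrt{2\lambda a}$. If $x$ attains $Q_\lambda f(y)$, then $L=\sqrt{2\lambda(f(y)-f(x))}$ qualifies. Therefore $f(y)-Q_\lambda f(y)\le L(y)^2/(2\lambda)$.

Choose $y_j$ successively to maximize $L(\cdot)$ on $Y\setminus\bigcup_{i<j}J_i$, where $L_i=L(y_i)$ and $J_i=B(y_i,L_i)$. Stop if this set is empty or the maximum is zero. Distinct centres satisfy $d(y_i,y_j)\ge\max(L_i,L_j)$. So $L_j\to0$ if the process does not stop, and each $y\in Y$ with $L(y)>0$ lies in some $J_j$ with $L_j\ge L(y)$. No point lies in three of the balls, since two of the centres would lie on the same side of it and be too close.

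By Cauchy–Schwarz, $(L_j^2/2\lambda)^2\le R(J_j\cap\{f'\neq0\})\int_{J_j}\omega f'^2$. As $|J_j|\le2L_j$,
$$\int_Y\omega\,(f-Q_\lambda f)\le\sum_j\frac{L_j^2}{2\lambda}\,\omega(J_j)\le8K\lambda\sum_j\int_{J_j}\omega f'^2\le16K\lambda\int_S\omega f'^2.\qquad∎$$

*A duality bound.* For positive densities $\mu,\nu$ of equal mass, put
$$\Delta=E(\nu)-E(\mu)-\frac{W^2(\mu,\nu)}{2\lambda}.$$
Let $\tilde p$ be any bounded measurable function with positive infimum, and let $\varphi=Q_\lambda\tilde p\le\tilde p$. For $a,s>0$ we have $a^m/m\le sa+\Psi(s)$, with equality when $s=a^{-1/\rho}$. Thus
$$E(\nu)\le\int\varphi\nu+\int\omega\Psi(\varphi),\qquad E(\mu)=\int p\mu+\int\omega\Psi(p).$$
Integrating $\varphi(y)\le\tilde p(x)+d(x,y)^2/(2\lambda)$ against an optimal coupling gives $\int\varphi\nu\le\int\tilde p\mu+W^2/(2\lambda)$. Since $\Psi'(s)=-s^{-\rho}$, we obtain
$$\Delta\le T+\sum_{s\in2^{\mathbb Z}}s^{-\rho}\int_S\omega\,\ell_s,\qquad T=\int_S\omega\big[\Psi(\tilde p)-\Psi(p)+(\tilde p-p)h\big], \tag{7}$$
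where $\ell_s(y)$ is the length of $[\varphi(y),\tilde p(y)]\cap[s,2s]$.

Let $f_s$ be $\tilde p$ truncated to $[s/2,2s]$. We claim that
$$\ell_s\le s\,\mathbf 1_{\{\tilde p>s\}},\qquad \ell_s\le f_s-Q_{2\lambda}f_s. \tag{8}$$
The first bound is immediate. For the second, suppose $\ell_s(y)>0$, so that $\ell_s(y)=f_s(y)-\max(\varphi(y),s)$. For any $x$, setting $a=\tilde p(x)+d(x,y)^2/(2\lambda)$,
$$f_s(x)+\frac{d(x,y)^2}{4\lambda}\le\max\Big(a,\frac s2+\frac a2\Big)\le\max(a,s).$$
Taking the infimum over $x$ proves (8). When Lemma A.2 is applied to $f_s$ with parameter $2\lambda$, the radii involved are at most $\sqrt{6\lambda s}$.

**Proof of Proposition 3.3 and of the bound $\mathcal M\lesssim K_\infty$.** Take $\tilde p=p$, so that $T=0$. By (7), (8) and Lemma A.2,
$$\Delta\le32K_\infty\lambda\sum_ss^{-\rho}\int_{\{s/2<p<2s\}}\omega p'^2\lesssim K_\infty\lambda D(\mu).$$
Optimizing over $\lambda$ yields
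$$E(\nu)-E(\mu)\lesssim\big(K_\infty D(\mu)\big)^{1/2}W(\mu,\nu). \tag{9}$$
If $m>0$, concavity of the logarithm gives
$$F(\nu)-F(\mu)\le\theta(\mu)\,[E(\nu)-E(\mu)], \tag{10}$$
and (3) follows.

If $m<0$, we may assume $a:=H(\mu)/H(\nu)>1$. Put $\eta=\min\{1,(2/a)^{1/|m|}\}$ and $\nu_\eta=(1-\eta)\mu+\eta\nu$. Then $W(\mu,\nu_\eta)\le\sqrt\eta\,W(\mu,\nu)$ and $H(\nu_\eta)\le\eta^mH(\nu)=H(\mu)/\min(a,2)$. Consequently
$$\theta(\mu)[E(\nu_\eta)-E(\mu)]\ge\frac{1-\beta}{|m|}\Big(1-\frac1{\min(a,2)}\Big)\gtrsim\frac{1-\beta}{|m|}\sqrt\eta\,\log a=\sqrt\eta\,[F(\nu)-F(\mu)].$$
Applying (9) to $\nu_\eta$ and dividing by $\sqrt\eta$ proves (3).

By Young's inequality, (3) implies (6). Lemma A.1 then gives $\mathcal M\lesssim1+\Lambda$, and so $\mathcal M\lesssim K_\infty$. The converse statement in Proposition 3.3 follows from $\mathcal M\lesssim1+\Lambda$ and the lower bound proved in Appendix A.3. ∎

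### A.2 The upper bound for substitutes

In this subsection $\rho>1$ and $q=\rho/(\rho-1)=1/m$. We write $a\preceq b$ if $a\le CK_q^\gamma b$, with $C$ and $\gamma$ depending only on $\rho$.

**Lemma A.3 (One exceptional point).** *We have $K_q\gtrsim1$. There is a point $o\in S$ such that, for every arc $I$,*
$$\omega(I)\,R\big(I\setminus B(o,|I|/4)\big)\preceq|I|^2. \tag{11}$$
*Moreover, there is a constant $C_1$, with $1\le C_1\preceq1$, such that the following holds. If $B=B(o,L)$ with $L\le n/2$ has endpoints $o_\pm$, and $\Gamma=\max\{R(\cdot,o_-),R(\cdot,o_+)\}$, then*
$$\Big(\frac1{\omega(B)}\int_B\omega\,\Gamma^q\Big)^{1/q}\le\frac{C_1L^2}{\omega(B)}. \tag{12}$$

*Proof.* We first prove a doubling property. Let $J\subset I$ be arcs, let $z$ attain $N_q(I)$, and write $R_z=R(\cdot,z)$. The image of $dx/\omega$ under $R_z$ has density at most 2. Put $a=N_q(I)(\omega(I)/\omega(J))^{1/q}$. By Cauchy–Schwarz, $|J\cap\{R_z\le a\}|^2\le2a\,\omega(J)$ and
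$$|J\cap\{R_z>a\}|^2\le\int_I\omega R_z^q\int_{\{R_z>a\}}\frac{R_z^{-q}}\omega\le\frac{2a\,\omega(J)}{q-1}.$$
Since $1-1/q=1/\rho$,
$$|J|^2\lesssim K_q|I|^2\Big(\frac{\omega(J)}{\omega(I)}\Big)^{1/\rho}. \tag{13}$$
Taking $J=I$ gives $K_q\gtrsim1$. Also, $\omega(I)\preceq\omega(J)$ whenever $|J|\ge|I|/30$. By Chebyshev's inequality, every such $J$ contains a point $x$ with
$$R(x,z)\preceq|I|^2/\omega(I). \tag{14}$$

Let $I_0$ be a shortest closed arc of resistance $R(S)/2$, and choose $o\in I_0$. A closed arc $J$ with $R(J)\ge R(S)/2$ meets $I_0$ and is at least as long as $I_0$. Hence it satisfies $d(o,J)\le|J|$.

Now split an arc $I$ into 30 equal subarcs. Let $J$ be one that is not contained in $B(o,|I|/4)$. Its concentric triple $3J$ is at distance more than $|3J|$ from $o$, so $R(3J)<R(S)/2$. Apply (14) to the arc $3J$ and its two outer thirds, obtaining points $x_-$ and $x_+$. The arc between them inside $3J$ contains $J$ and realizes $R(x_-,x_+)$. Thus
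$$R(J)\le R(x_-,x_+)\preceq|J|^2/\omega(J)\preceq|I|^2/\omega(I).$$
Summing over these subarcs proves (11).

Finally, let $z$ attain $N_q(B)$. Each outer quarter of $B$ has resistance $\preceq L^2/\omega(B)$ by (11), and contains a point satisfying (14). So $R(z,o_\pm)\preceq L^2/\omega(B)$, and (12) follows from the triangle inequality. ∎

The next estimate is that of Bénilan and Crandall (1981). We include its short proof to account for the time change.

**Lemma A.4 (Growth of sectors).** *For $t>0$, $\ \partial_t\mu_t\le\rho\mu_t/t$.*

*Proof.* In the time variable $s(t)=\int_0^t\theta$, equation (4) reads $\omega\,\partial_sh=(\omega(h^m)')'/(\rho-1)$. For $a>1$, the function $a^{-\rho}h(as,\cdot)$ solves the same equation with smaller initial data. By comparison it is at most $h(s,\cdot)$. Differentiating at $a=1$ gives $s\,\partial_sh\le\rho h$. Since $m>0$ and $F$ is non-decreasing, $\theta$ is non-increasing. Hence $s(t)\ge t\dot s(t)$, which gives the claim. ∎

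**Lemma A.5 (One step under a growth bound).** *If $\mu$ is smooth and positive and $(\omega\psi')'\le\rho\mu/\lambda$, then $\Delta\preceq\lambda D(\mu)$.*

*Proof.* Away from $o$, (11) lets us argue as in Appendix A.1. Step 1 selects one ball around $o$. Step 2 bounds the mass of firms with very low profits in that ball. Steps 3 and 4 apply (7) with a function $\tilde p$ that is flat near $o$.

*Step 1: choice of scale.* For $s\in2^{\mathbb Z}$ let
$$L_s=\min\{8\sqrt{\lambda s},\,n/2\},\qquad B_s=B(o,L_s),\qquad D_s=\int_{\{s/8<p<2s\}}\mu p'^2.$$
Then $\sum_sD_s\le4D(\mu)$. For a constant $C_0\preceq1$ to be fixed below, call $s$ *good* if
$$s^{1-\rho}\,\omega(B_s\cap\{p>s\})\le C_0\lambda D_s. \tag{15}$$
Every $s\ge\max p$ is good, and no $s<\frac12\min p$ is good. Let $s_0$ be the largest level that is not good.

Multiply $\mu$ and $\nu$ by $s_0^\rho$, and $\lambda$ by $s_0$. This divides $p$ by $s_0$ and preserves the hypothesis, the conclusion and (15), with the levels relabelled. We may therefore assume $s_0=1$. Write $B=B_1$ and $L=L_1$, let $o_\pm$ be the endpoints of $B$, and put
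$$\varepsilon=\frac{\lambda D_1}{\omega(B)}<\frac1{C_0}.$$

Let $f$ be $p$ truncated to $[1/8,2]$. By Cauchy–Schwarz, $|f-f(o_\pm)|^2\le\Gamma\int_S\omega f'^2\lesssim\Gamma D_1$. So (12) gives
$$\int_B\omega\,|f-f(o_\pm)|^2\lesssim C_1L^2D_1\lesssim C_1\lambda D_1. \tag{16}$$
If $p(o_+)<1/2$ or $p(o_-)<1/2$, then (16) gives $\omega(B\cap\{p>1\})\lesssim C_1\lambda D_1$. This contradicts the failure of (15) at $s=1$, provided $C_0$ exceeds a large multiple of $C_1$. Hence $p(o_\pm)\ge1/2$. By (16) again, the set $V=B\cap\{p<1/4\}$ satisfies
$$\omega(V)\lesssim C_1\varepsilon\,\omega(B). \tag{17}$$

*Step 2: $\mu(V)\preceq\lambda D_1$.* If $\varepsilon=0$, then $V$ is empty, so assume $\varepsilon>0$. Split $B$ into two arcs of equal resistance. By symmetry it suffices to treat the one that starts at $o_-$. For $x$ in this arc we have $R([o_-,x])\le\Gamma(x)$. Put
$$M(x)=\frac{\mu(V\cap[o_-,x])}{\omega(B)}.$$

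Suppose $p(x)<1/8$. Let $x_0$ be the last point before $x$ at which $p=1/4$, and let $x_1$ be the first point after $x_0$ at which $p=1/8$. Then $(x_0,x]\subset V$. We also have
$$\int_{x_0}^{x_1}|\omega\psi'|\,|p'|\le D_1,\qquad\int_{x_0}^{x_1}|p'|\ge\frac18,$$
so $|\omega\psi'|\le8D_1$ at some point of $[x_0,x_1]$. Integrating the hypothesis from that point gives
$$\omega\psi'\le\big(8\varepsilon+\rho M(x)\big)\frac{\omega(B)}\lambda\quad\text{on }[x_1,x].$$
Divide by $\omega$, integrate from $x_1$ to $x$, and use $h=((\rho-1)\psi)^q$. This yields
$$h(x)\lesssim1+\Big[(\varepsilon+M(x))\frac{\omega(B)\,\Gamma(x)}\lambda\Big]^q.$$
The same bound holds trivially where $p(x)\ge1/8$.

Integrate this bound against $\omega$ over $V\cap[o_-,x]$. Using the monotonicity of $M$, (12), (17) and $L^2\le64\lambda$, we get
$$M(x)\le C_2\varepsilon+C_2(\varepsilon+M(x))^q,$$
where $1\le C_2\lesssim C_1^q$ and $C_2$ does not depend on $C_0$. Now fix $C_0\preceq1$ to meet the requirement of Step 1 and to satisfy $C_0\ge(4C_2)^\rho$. If $M(x)=3C_2\varepsilon$ at some point, the last display gives $2\le(4C_2)^q\varepsilon^{q-1}<1$, which is impossible. Since $M$ is continuous and starts from zero, $M<3C_2\varepsilon$ throughout. This proves Step 2.

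*Step 3: the term $T$.* Let $\tilde p=p$ outside $B$. On the first three quarters of $B$ let $\tilde p=f(o_-)$. On the last quarter let $\tilde p$ be affine, from $f(o_-)$ to $f(o_+)$. Then $1/2\le\tilde p\le2$ on $B$, and $\tilde p$ is constant on $B(o,L/2)$. Since $f(o_\pm)=\min(p(o_\pm),2)$, the function $\min(\tilde p,2)$ is Lipschitz on $S$. By the first inequality in (16),
$$\int_B\omega\,\tilde p'^2\le\frac{4\omega(B)}{L^2}|f(o_+)-f(o_-)|^2\preceq D_1. \tag{18}$$

The integrand of $T$ vanishes outside $B$. Inside $B$ there are three regions.

- Where $1/8\le p\le2$, the bracket in $T$ is $\lesssim(\tilde p-f)^2$ by Taylor's formula, and (16) applies.
- Where $p<1/8$, the bracket is at most $2h$, and Step 2 applies.
- Where $p>2$, the bracket is at most $\Psi(1/2)$. Since level 2 is good, $\omega(B\cap\{p>2\})\preceq\lambda D_2$.

Therefore $T\preceq\lambda D(\mu)$.

*Step 4: the sum over levels.* Let $s\ge2$. Then $\tilde p>s$ implies $p>s$. By (8) and (15), $s^{-\rho}\int_{B_s}\omega\ell_s\le C_0\lambda D_s$.

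The set $Y=S\setminus B_s$ is a single point unless $L_s=8\sqrt{\lambda s}$. In that case each $y\in Y$ has $d(y,B)>2\sqrt{\lambda s}$. So points of $B$ do not affect $\min(\varphi(y),2s)$, and $\ell_s(y)$ is the same for $\tilde p$ as for $p$. A ball $J$ centred in $Y$ with radius at most $\sqrt{6\lambda s}$ misses $B(o,|J|/4)$. By (11), Lemma A.2 applies on $Y$ to the truncation of $p$, with $K\preceq1$. Together with (8), it gives $s^{-\rho}\int_Y\omega\ell_s\preceq\lambda D_s$.

Now let $s\le1$. Then $f_s$ is Lipschitz and is constant on $B(o,L/2)$. A ball $J$ of radius at most $\sqrt{6\lambda}$ has $|J|\le2L$, so $f_s'$ vanishes on $B(o,|J|/4)$. By (11), Lemma A.2 applies with $Y=S$ and $K\preceq1$. Using (8) and (18),
$$\sum_{s\le1}s^{-\rho}\int_S\omega\ell_s\preceq\lambda\sum_{s\le1}s^{-\rho}\int_S\omega f_s'^2\lesssim\lambda\Big(D(\mu)+\int_B\omega\tilde p'^2\Big)\preceq\lambda D(\mu).$$
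Substituting these bounds into (7) completes the proof. ∎

**Proof of the upper bound in part 3 of Theorem 3.1.** Let $0<\lambda\le t$ and $\theta=\theta(\mu_t)$. By (4) and Lemma A.4, $\mu_t$ satisfies the hypothesis of Lemma A.5 with $\theta\lambda$ in place of $\lambda$. Multiply the conclusion by $\theta$ and use (10). This gives (6) with $\Lambda\preceq1$, and Lemma A.1 gives $\mathcal M\preceq1$. ∎

### A.3 The lower bounds

**Proof that $\mathcal M\ge2$.** Fix $\mu_0\ne\omega$. By (5), $G_D\le|F(\mu_0)|/2$. The planner can follow the linear interpolation from $\mu_0$ to $\omega$, with a smooth time parametrization of duration $\sqrt\tau$, and then stop. The reallocation cost and the discounted weight of the transition are both $O(\tau^{-1/2})$. Hence $\liminf_{\tau\to\infty}G_P\ge|F(\mu_0)|$. ∎

**Lemma A.6 (A small flow stays small).** *Along (1), $\ D(\mu_t)\le\|\omega\psi_0'\|_\infty\int_S|p_0'|$.*

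*Proof.* By (4), $D(\mu_t)\le\|\omega\psi_t'\|_\infty\int|p_t'|$. We show that neither factor increases.

Put $j=\omega\psi'$. Then $\partial_t\psi=aj'$ with $a=\theta p/(\rho\omega)>0$. So $\partial_tj=\omega(aj')'$, and the maximum principle applies to $j$.

Next, $\partial_tp=\frac{\theta p}{\rho\mu}(\mu p')'$. So $k=p'$ solves a linear equation $\partial_tk=(a_1k'+a_2k)'$ with smooth coefficients and $a_1>0$. Such an equation preserves positivity and total mass, so it does not increase the $L^1$ norm. ∎

**Proof of the lower bounds in parts 2 and 3 of Theorem 3.1.** The formulas defining $H$, $\pi$ and $F$ make sense for any total mass. Replacing $\mu_t$ by $a\mu_{t/a}$ and $\tau$ by $a\tau$ preserves (1), and the same rescaling of any plan preserves its gain. We may therefore use initial densities of any mass.

Fix an arc $I$. Let $N=R(I)$ if $\sigma<1$ and $N=N_q(I)$ if $\sigma>1$. We must show that $\mathcal M\gtrsim\omega(I)N/|I|^2$.

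*Step 1: the initial distribution.* We construct a smooth $h_0\ge1$ such that
$$\begin{gathered}\omega(I\cap\{h_0<2\})\gtrsim\omega(I),\qquad\mu_0(I)\ge9\,\omega(I),\\ \|\omega\psi_0'\|_\infty\lesssim\frac1N,\qquad\int_S|p_0'|\le2,\qquad H(\mu_t)\gtrsim H(\mu_0)\gtrsim1\ \text{ for all }t.\end{gathered} \tag{19}$$
In both cases $h_0$ will be monotone on each of two complementary arcs. Since $0<p_0\le1$, this gives the bound on $\int|p_0'|$.

Let $\sigma<1$. Split $I$ into two arcs of resistance $N/2$. In the one with smaller $\omega$-mass, take a smooth, compactly supported, single-peaked function $\zeta$ with values in $[0,1]$, equal to 1 on an interval and satisfying $|\omega\zeta'|\le8/N$. Put $h_0=(1-a\zeta)^{1/m}$. Its mass tends to infinity as $a\uparrow1$, so we can choose $a\in(0,1)$ with $\int\omega(h_0-1)=9\,\omega(I)$.

Then $h_0=1$ on the other half of $I$, and $\psi_0=(1-a\zeta)/(\rho-1)$. The total mass is at most 10, so Jensen's inequality gives $H(\mu_t)\ge10^m$ for all $t\ge0$, while $H(\mu_0)\le1$. Thus (19) holds.

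Let $\sigma>1$ and put $\delta=(2^{1/q}-1)/10$. By Chebyshev's inequality, at least half of $\omega(I)$ lies within resistance distance $2N$ of a point attaining $N_q(I)$. This region is covered by $O(1/\delta)$ resistance balls of radius $\delta N$. So there is $z$ with $\omega(I\cap\{R_z<\delta N\})\gtrsim\omega(I)$.

Let $\zeta$ be a smooth, non-negative, non-decreasing, 1-Lipschitz function on $[0,R(S)/2]$. Choose it constant near both ends, with $s-N/10\le\zeta(s)\le s$. Put
$$h_0=\big(1+10\,\zeta(R_z)/N\big)^q.$$
Then $h_0<2$ on $\{R_z<\delta N\}$. The normalized $L^q(I,\omega)$ norm of $\zeta(R_z)$ is at least $9N/10$, so $\mu_0(I)\ge9^q\omega(I)$. Also $|\omega\psi_0'|\le10/((\rho-1)N)$ and $H(\mu_t)\ge H(\mu_0)\ge1$. Again (19) holds.

*Step 2: the market.* Write $\theta_0=\theta(\mu_0)$. By (5), (19) and Lemma A.6,
$$G_D\lesssim\tau\theta_0^2/N. \tag{20}$$

*Step 3: the planner.* By (19), $\mu_0(I\cap\{h_0>8\})\ge\omega(I)$. We can therefore choose smooth non-negative functions $b_0$ and $b_1$, supported in the interior of $I$, such that:

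- $b_0\le\mu_0/2$ and $b_0$ is supported in $\{h_0>8\}$;
- $b_1\le\omega$ and $b_1$ is supported in $\{h_0<2\}$;
- both have mass $M=c\,\omega(I)$, where $c>0$ depends only on $\rho$ and is so small that $|m|M\le H(\mu_0)/2$.

Identify $I$ with an interval. Let $\xi_0,\xi_1$ be independent with densities $b_0/M$ and $b_1/M$. Let $b_s$ be $M$ times the density of $(1-s)\xi_0+s\xi_1$. Both $b_s$ and the associated flux $j_s$ are smooth in $(s,x)$, and $|j_s|\le|I|b_s$. Hence $\nu_s=\mu_0-b_0+b_s$ is a smooth positive path. Its velocity $j_s/\nu_s$ is smooth, and $\int j_s^2/\nu_s\le M|I|^2$.

Since the first variation of $E$ is $h^{-1/\rho}$, and $E$ is concave and increasing,
$$|E(\nu_s)-E(\mu_0)|\le M,\qquad E(\nu_1)-E(\mu_0)\ge c_1M,\quad c_1=3^{-1/\rho}-4^{-1/\rho}.$$
By the choice of $c$, the difference $F(\nu_s)-F(\mu_0)$ equals $\theta_0[E(\nu_s)-E(\mu_0)]$ times a factor in $[1/2,2]$.

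Traverse the path smoothly during $[0,\eta\tau]$, with $|\dot s|\le2/(\eta\tau)$, and then stop. This plan is admissible, so
$$G_P\ge\tfrac12e^{-\eta}c_1\theta_0M-2\eta\,\theta_0M-\frac{2M|I|^2}{\eta\tau}.$$
Choose $\eta$ small, and then $\tau=C|I|^2/\theta_0$ with $C$ large, where $\eta$ and $C$ depend only on $\rho$. This gives $G_P\gtrsim\theta_0\,\omega(I)$. By (20), $G_D\lesssim\theta_0|I|^2/N$. Dividing, and taking the supremum over $I$, completes the proof of Theorem 3.1. ∎

### A.4 Constant productivity

**Proof of Theorem 3.2.** It remains to show that $G_P\le2G_D$. The argument combines McCann's displacement concavity with a continuous-time form of the regret computation for gradient methods (Zinkevich, 2003).

Let $x_t$ and $y_t$ be the flow maps of the market and of an admissible plan $(\nu,w)$, lifted to $\mathbb R$ and starting from the identity. Norms and inner products are those of $L^2(\mu_0)$. Then $\dot x_t=\pi_t'(x_t)$ and $\|\dot y_t\|^2=\int w_t^2\nu_t$.

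Since $\omega$ is constant, a change of variables gives $F(\mu_t)=\Phi(x_t)$ and $F(\nu_t)=\Phi(y_t)$, where
$$\Phi(y)=\frac{1-\beta}m\log\int_S\omega^{1-m}\mu_0^m\,(y')^{1-m}.$$
This functional is concave because $0<m<1$. Integration by parts shows that its derivative at $x_t$ in a periodic direction $z$ is $\langle\pi_t'(x_t),z\rangle$. With $z_t=y_t-x_t$, it follows that
$$F(\nu_t)-F(\mu_t)\le\langle\dot x_t,z_t\rangle=\langle\dot y_t,z_t\rangle-\frac12\frac d{dt}\|z_t\|^2.$$

Multiply by $e^{-t/\tau}/\tau$ and integrate by parts, using $z_0=0$. The terminal term is non-positive, so
$$\int_0^Te^{-t/\tau}\Big[\frac{F(\nu_t)-F(\mu_t)}\tau-\frac{\|\dot y_t\|^2}2\Big]dt\le-\frac12\int_0^Te^{-t/\tau}\Big\|\dot y_t-\frac{z_t}\tau\Big\|^2dt\le0.$$
Letting $T\to\infty$ and using (5) gives $G(\nu,w)\le\tau^{-1}\int_0^\infty e^{-t/\tau}g\,dt=2G_D$. ∎

### A.5 The examples

Every smooth positive probability density $\omega$ arises from the profile $A=\omega^{1/(\sigma-1)}$. In this subsection, implicit constants may depend on all the fixed data, but not on $\varepsilon$.

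**Proof of Corollary 4.1.** Let $\omega$ be proportional to a smooth function with values in $[\varepsilon,1]$, equal to $\varepsilon$ on $B(0,\varepsilon^2)$ and to 1 outside $B(0,2\varepsilon^2)$. Then $K_\infty\le1/\varepsilon$.

Take $I=B(0,3\varepsilon^2)$. Each of its two outer sixths carries at least one sixth of $\omega(I)\asymp\varepsilon^2$, and they are at resistance distance $\gtrsim\varepsilon$ from each other. So $N_q(I)\gtrsim\varepsilon$ and $K_\infty\ge K_q\gtrsim1/\varepsilon$ for each $q$. Theorem 3.1 gives $\mathcal M\asymp1/\varepsilon$.

By Cauchy–Schwarz, $\operatorname{Var}_\omega f\le R(S)\int\omega f'^2$, and $R(S)\le1+4\varepsilon$. Hence $\kappa_2\gtrsim1$. The test function $f(x)=d(x,0)$ gives $\kappa_2\lesssim1$. ∎

**Proof of Corollary 4.2.** On an arc with $|I|\le d(I,Z)+\varepsilon$, the weight varies by a bounded factor. Such arcs make a bounded contribution to both indices. On any other arc, $d(\cdot,Z)+\varepsilon\le2|I|$, so $\omega(I)\lesssim|I|^{1+\alpha}$. If $\alpha<1$, these arcs also satisfy $R(I)\lesssim|I|^{1-\alpha}$. Then $K_\infty$ is bounded, and so is $\mathcal M$.

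Let $\alpha\ge1$. The resistance of each neighbourhood of a point of $Z$ tends to infinity. Thus $K_\infty\to\infty$, which settles the case $\sigma<1$. If $Z$ has at least two points, take two fixed closed arcs in different components of $S\setminus Z$. Their masses are $\gtrsim1$ and their resistance distance diverges, so $N_q(S)\to\infty$.

It remains to consider $\sigma>1$ and $Z=\{0\}$. If $\alpha=1$, take $I=B(0,2\sqrt\varepsilon)$. Its two outer quarters each carry a fixed share of $\omega(I)\asymp\varepsilon$. Both arcs between them have resistance $\gtrsim\log(1/\varepsilon)$. Hence $K_q\to\infty$.

If $\alpha>1$, let $z^*$ be the antipode of $0$ and write $|x|=d(x,0)$. Then
$$\omega(x)R(x,z^*)^q\lesssim(|x|+\varepsilon)^{\alpha+q(1-\alpha)},$$
and the reverse inequality holds for $|x|\le n/8$. The exponent exceeds $-1$ exactly when $\alpha<(q+1)/(q-1)=2\rho-1$. In that case, every arc with $|I|>d(I,0)+\varepsilon$ satisfies
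$$\omega(I)N_q(I)\le\omega(I)^{1-1/q}\Big(\int_I\omega\,R(\cdot,z^*)^q\Big)^{1/q}\lesssim|I|^2,$$
so $K_q$ is bounded.

If instead $\alpha\ge2\rho-1$, then $\int_S\omega R(\cdot,z^*)^q\to\infty$. The half circle centred at $z^*$ has mass $\gtrsim1$ and resistance $\lesssim1$. So a point $z$ attaining $N_q(S)$ satisfies $R(z,z^*)\lesssim1+N_q(S)$. By the triangle inequality, $N_q(S)\to\infty$. In each case Theorem 3.1 gives the conclusion. ∎
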